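# A Sharp Threshold for the Existence of a Best Matrix Filter in Pairwise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction matrices from screens and field studies contain many wrong labels, above all false negatives. When the objects have no features, such a matrix has to be corrected from its own entries, for instance with a linear filter, a matrix factorization or a kernel built from the labels. The choice among these methods is made by experiment, which leaves open whether one method could be as good as all the others.

We determine when this is possible. Let an arbitrary binary $m\times q$ matrix be observed through noise of Shannon capacity $C$. The answer changes where $\min(m,e^{qC})\min(q,e^{mC})$ crosses $mqC$. Below this threshold, a single filter asymptotically matches every featureless method on every matrix, at the price of a vanishing fraction of additional labels. This includes methods that were designed with knowledge of the true matrix. Above the threshold, no such filter exists. For an $n\times n$ matrix whose interactions are detected with probability $p$, the threshold is $np=\frac e2\log n$.

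## 1 Introduction to pairwise learning without features

### 1.1 Setting A with noisy labels

Pairwise learning predicts labels for pairs of objects, such as a drug and a protein or a plant and a pollinator. Stock et al. (2018) separate four settings, according to which of the two objects occur in the training data. We study their Setting A, in which both occur and the observed labels have to be corrected or completed.

The true labels form a matrix $X\in\{0,1\}^{m\times q}$, on which we make no assumption. The observed labels $Y_{ij}$ are independent, and $Y_{ij}$ has law $W_{X_{ij}}$. Here $W_0\ne W_1$ are known distributions on a finite alphabet, and the pair $W$ is called the channel. For $x\in[0,1]$, put $W_x=(1-x)W_0+xW_1$. The capacity of the channel is

$$C=\max_{x\in[0,1]}\big[(1-x)D(W_0\|W_x)+xD(W_1\|W_x)\big],\tag{1}$$

where $D$ is the Kullback–Leibler divergence and logarithms are natural. Three examples are the following.

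- **False negatives.** A one is reported as a one with probability $p$, and everything else is reported as a zero. Then $C=\log\big(1+p(1-p)^{(1-p)/p}\big)\sim p/e$ as $p\to0$.
- **Missing labels.** Each label is revealed with probability $p$. Then $C=p\log2$.
- **Flipped labels.** Each label is wrong with probability $(1-b)/2$. Then $C\sim b^2/2$ as $b\to0$.

Asymptotic statements refer to sequences with $m,q\to\infty$. The channel may change along the sequence.

### 1.2 Comparing methods that use no features

Without features, the order of the rows and columns carries no meaning. We take this as the definition of the class of methods under study. For permutations $\pi$ and $\sigma$, write $Y^{\pi,\sigma}=[Y_{\pi(i)\sigma(j)}]$.

**Definition 1 (Featureless filter).** A filter is any map $f$ from observed matrices to $\mathbb R^{m\times q}$. It is featureless if $f(Y^{\pi,\sigma})=f(Y)^{\pi,\sigma}$ for all $Y$, $\pi$ and $\sigma$.

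Let $Y^t$ arise from $Y$ by keeping each label independently with probability $t$ and marking the others as missing. This thinned channel has capacity $tC$, and $Y^1=Y$. The risk of a filter and the oracle risk are

$$R_t(f,X)=\frac1{mq}\,\mathbb E\,\|f(Y^t)-X\|_F^2,\qquad R_t^*(X)=\min_{f\text{ featureless}}R_t(f,X).$$

The minimizer may depend on $X$. The oracle therefore chooses the method, its hyperparameters and any weights with the true matrix in hand.

**Definition 2 (Best filter).** A sequence of filters $F$ is a best filter if, for some sequence $\eta\to0$,

$$R_1(F,X)\le R^*_{1-\eta}(X)+o(1)\qquad\text{uniformly over }X\in\{0,1\}^{m\times q}.$$

In this comparison the oracle loses a vanishing fraction $\eta$ of the labels. Our positive result also holds on equal data at all but a vanishing fraction of the sampling rates $t$. Our negative result holds even if the oracle loses a small constant fraction.

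### 1.3 Scope and objectives of this paper

We want to know for which shapes and noise levels a best filter exists. The answer is expressed through

$$N(\lambda)=\min(m,e^{q\lambda})\cdot\min(q,e^{m\lambda}).$$

For every fixed $\varepsilon\in(0,1)$ we prove the following.

- **Below the threshold (Theorem 3).** If $N((1+\varepsilon)C)=o(mqC)$, then a best filter exists.
- **Above the threshold (Theorem 4).** If $N((1-\varepsilon)C)=\Omega(mqC)$, then no best filter exists. Here we exclude degenerate cases by assuming that $mqC\to\infty$ and that $C$ stays away from the noiseless value $\log 2$.

The formula can be read as follows. A row carries at most $qC$ nats, so even the oracle can distinguish only about $e^{qC}$ kinds of rows. The same reasoning applies to columns. What the oracle can use of $X$ is then a table with about $N(C)$ entries, and the data offer $mqC$ nats from which to learn this table. The difficulty in both directions is that rows can be recognized only through the columns, and columns only through the rows.

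Section 2 describes the filters and Section 3 contains the proofs. Earlier work is discussed in Section 4. Standard inequalities are collected in the appendix.

## 2 Matrix filtering with featureless methods

### 2.1 The linear filter and kernels built from labels

The linear filter of Stock et al. (2017) is

$$f(Y)_{ij}=\alpha_1Y_{ij}+\frac{\alpha_2}{m}\sum_kY_{kj}+\frac{\alpha_3}{q}\sum_lY_{il}+\frac{\alpha_4}{mq}\sum_{k,l}Y_{kl}.$$

Stock et al. (2018) derive this form from Kronecker kernel ridge regression. They report that the filter copes well with false negatives and can outperform matrix factorization. With real coefficients, these are exactly the linear featureless filters (Hartford et al., 2018).

Definition 1 also covers Kronecker and two-step kernel ridge regression with Gaussian interaction profile kernels (van Laarhoven et al., 2011), as well as matrix factorization, neighborhood methods and graph neural networks. Randomized methods need no separate treatment, because averaging over the randomness cannot increase the risk. For the same reason, $R^*_t(X)$ is nonincreasing in $t$.

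### 2.2 The oracle filter

Let $Z=X^{\pi,\sigma}$ with independent uniform permutations, and let $P_X$ be the law of the labels when $Z$ is sent through the channel. A featureless filter has the same risk at every $X^{\pi,\sigma}$. Moreover, the posterior mean of $Z$ is itself featureless, if we set it to $1/2$ on observations of probability zero. Hence

$$R^*_t(X)=\frac1{mq}\,\mathbb E\,\big\|Z-\mathbb E[Z\mid Y^t]\big\|_F^2.\tag{2}$$

The oracle thus knows the true matrix, but not the order of its rows and columns.

### 2.3 The block mixture filter

**Definition 3 (Block model).** A block model $B=(\mu,\nu,T)$ consists of distributions $\mu$ and $\nu$ on finite sets of row and column types, and a table $T$ with entries in $[0,1]$. Types $a_1,\dots,a_m\sim\mu$ and $b_1,\dots,b_q\sim\nu$ are drawn independently. Given the types, the $Z_{ij}$ are independent Bernoulli variables with means $T(a_i,b_j)$, and $Z$ is sent through the channel. We write $P_B$ for the law of the labels.

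Given the types, the labels are independent with laws $W_{T(a_i,b_j)}$.

Let $x_*$ be the maximizer in (1). Choose $s\in(0,1]$ and $\delta\in(0,1/2]$, and put

$$M=\big\lceil\delta^{-1-1/s}e^{(1+6s)qC}\big\rceil,\qquad M'=\big\lceil\delta^{-1-1/s}e^{(1+6s)mC}\big\rceil.\tag{3}$$

We define a prior $\Pi$ on $Z$ as a block model with a random table.

- If $M<m$, there are $M$ ordinary row types of probability $(1-\delta)/M$ each, and one neutral type of probability $\delta$. If $M\ge m$, there are $m$ equally likely ordinary row types.
- The column types are defined in the same way from $M'$ and $q$.
- The table entries of pairs of ordinary types are independent fair bits. Entries that involve a neutral type equal $x_*$.

Let $Q$ be the law of the labels under $\Pi$. Let $f^t(Y^t)$ be the posterior mean of $Z$ under $\Pi$, with the same convention as above. The prior is invariant under row and column permutations, so $f^t$ is featureless. The block mixture filter averages $f^t$ over light thinnings of the data:

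$$F_\eta(Y)=\frac1\eta\int_{1-\eta}^1\mathbb E\big[f^t(Y^t)\mid Y\big]\,dt.\tag{4}$$

Nothing in this construction depends on $X$.

## 3 Theoretical considerations

Subsections 3.1 and 3.2 show that below the threshold the single law $Q$ is close to every $P_X$. Subsection 3.3 converts this into a risk bound. Subsection 3.4 proves the converse, and Subsection 3.5 evaluates the threshold.

We write $\ell_x=W_x/W_{x_*}$, omitting letters that never occur. Expectation over independent labels with law $W_{x_*}$ is denoted by $\mathbb E_*$. We also put $\Delta=\ell_1-\ell_0$ and $\chi=\mathbb E_*\Delta^2$, so that $\ell_x=1+(x-x_*)\Delta$.

### 3.1 Permutations lead to a block model

Let $B_X$ be the block model with table $X$ and with $\mu,\nu$ uniform on the rows and columns. It samples rows and columns with replacement, whereas $P_X$ samples them without replacement. Put $\kappa_n=n\log n/\log n!$, and note that $\kappa_n\ge1$ and $\kappa_n\to1$.

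**Theorem 1 (Sampling with replacement).** For $m,q\ge2$ and every $X$,

$$D(P_X\|P_{B_X})\le(\kappa_m\kappa_q-1)\,mqC.$$

*Proof.* Fix $y$ with $P_X(y)>0$, and put $H(a,b)=\sum_{i,j}\log W_{X_{a_ib_j}}(y_{ij})$. Let $\rho$ be the posterior law of $(\pi,\sigma)$ given $y$, and let $d(y)$ be its divergence from the uniform prior. Bayes' formula gives

$$\log P_X(y)=\mathbb E_\rho H-d(y).$$

We modify $\rho$ twice. First keep $\sigma$, and replace $\pi$ by a vector $a$ whose coordinates are independent given $\sigma$, with $a_i$ having the conditional law of $\pi(i)$. For fixed $\sigma$, the function $H$ is a sum of terms that each depend on one $a_i$. Its expectation is therefore unchanged. By the chain rule and Property 4, the law of $(a,\sigma)$ has divergence at most $\kappa_md(y)$ from the product of $\mu^{\otimes m}$ and the uniform law on permutations.

Next keep $a$, and replace $\sigma$ in the same way by a vector $b$ whose coordinates are independent given $a$. The expectation of $H$ is again unchanged. The chain rule in the other order and Property 4 show that the law of $(a,b)$ has divergence at most $\kappa_m\kappa_qd(y)$ from $\mu^{\otimes m}\otimes\nu^{\otimes q}$. Property 3 now yields

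$$\log P_{B_X}(y)\ge\mathbb E_\rho H-\kappa_m\kappa_q\,d(y).$$

Subtract the two displays and average over $y\sim P_X$. The average of $d(y)$ is the mutual information between $(\pi,\sigma)$ and the $mq$ channel outputs, which is at most $mqC$. ∎

### 3.2 A two-step reduction of the number of types

The table of $B_X$ still has $mq$ entries. We shrink it first along the rows and then along the columns. The tool is a form of the soft covering lemma (Wyner, 1975; Han and Verdú, 1993). We need it with an exponential moment, so that it can be applied to data that follow the model only approximately.

For $x\in[0,1]^k$, write $\ell_x(y)=\prod_{j=1}^k\ell_{x_j}(y_j)$.

**Lemma 1.** Let $x$ be a random vector in $[0,1]^k$ and let $x^1,\dots,x^M$ be independent copies of it, where $M\ge\delta^{-1-1/s}e^{(1+6s)kC}$. Put

$$L=\mathbb E\,\ell_x,\qquad\tilde L=\delta+\frac{1-\delta}M\sum_{h=1}^M\ell_{x^h}.$$

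Then $\mathbb E\log\mathbb E_*\big[L^{1+s}\tilde L^{-s}\big]\le1000\,\delta kC$.

*Proof.* By Jensen's inequality it suffices to bound $\log\mathbb E\,\mathbb E_*[L^{1+s}\tilde L^{-s}]$. Let $G\ge0$ satisfy $\mathbb E_*G=1$. Apply Property 5(a) to $u=G/\tilde L$, multiply by $\tilde L$ and integrate. Since $\mathbb E_*\tilde L=1$ and $\tilde L\ge\delta$, we obtain

$$\mathbb E_*[G^{1+s}\tilde L^{-s}]\le1+\min\Big\{\delta^{-s}\,\mathbb E_*|G-\tilde L|^{1+s},\ \delta^{-1}\,\mathbb E_*(G-\tilde L)^2\Big\}.\tag{5}$$

Suppose that $kC\ge1$, and take $G=\mathbb E\tilde L=\delta+(1-\delta)L$. For each $y$, Property 5(b) gives

$$\mathbb E|G-\tilde L|^{1+s}\le2M^{-s}\,\mathbb E|\ell_x-L|^{1+s}\le4M^{-s}\,\mathbb E\,\ell_x^{1+s}.$$

By Property 2(c), the expectation of (5) is at most $1+4(\delta M)^{-s}e^{s(1+6s)kC}\le1+4\delta$. As $L\le G/(1-\delta)$, the required logarithm is at most $4\delta-2\log(1-\delta)\le8\delta kC$.

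Suppose that $kC<1$, and take $G=L$. Splitting into bias and variance, and using $M\ge\delta^{-2}$, we get

$$\mathbb E(L-\tilde L)^2\le\delta^2(L-1)^2+\frac{\operatorname{Var}\ell_x}{M}\le2\delta^2\,\mathbb E(\ell_x-1)^2.$$

Property 2(a) gives $\mathbb E_*(\ell_x-1)^2\le(1+6C)^k-1\le e^6kC$. The expectation of (5) is therefore at most $1+2e^6\delta kC$, and $2e^6<1000$. ∎

**Lemma 2.** Let $P$ be any law of the labels, let $B=(\mu,\nu,T)$ be a block model, and let $M$ be as in (3). There is a block model $B'$ with the same column types and the same $\nu$ such that

$$D(P\|P_{B'})\le(1+1/s)\big(D(P\|P_B)+1000\,\delta\,mqC\big).$$

Its table consists of $M$ rows of $T$, possibly repeated and each of probability $(1-\delta)/M$, and a neutral row of probability $\delta$.

*Proof.* We may assume that $d=D(P\|P_B)$ is finite. Draw the $M$ rows independently from $\mu$. Independently of this draw, let $Y\sim P$, and let the column types $b$ follow the posterior law $P_B(b\mid Y)$. The joint law of $(Y,b)$ then has divergence exactly $d$ from its counterpart under $B$. Both models give $b$ the law $\nu^{\otimes q}$, so data processing yields

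$$D(P\|P_{B'})\le d+\mathbb E_{Y,b}\,g,\qquad g=\log\frac{P_B(Y\mid b)}{P_{B'}(Y\mid b)}.$$

Given $b$, the rows of $Y$ are independent under both models. Their densities with respect to $W_{x_*}^{\otimes q}$ are the functions $L$ and $\tilde L$ of Lemma 1, for the random vector $x=(T(a,b_j))_{j\le q}$ with $a\sim\mu$. Property 3, applied to $sg$ conditionally on $b$, gives

$$s\,\mathbb E_Y[g\mid b]\le D\big(P_{Y\mid b}\,\|\,P_B(\cdot\mid b)\big)+m\log\mathbb E_*[L^{1+s}\tilde L^{-s}].$$

By the chain rule, the first term averages over $b$ to at most $d$. For every $b$, Lemma 1 bounds the average of the second term over the draw by $1000\,\delta\,mqC$. The claimed bound thus holds on average, and hence for some draw. ∎

**Theorem 2 (One model for all matrices).** For $m,q\ge2$ and every $X$, we have $D(P_X\|Q)\le\beta\,mqC$, where

$$\beta=4\delta^{-2-2/s}\,\frac{N((1+6s)C)}{mqC}+(1+1/s)^2\big(\kappa_m\kappa_q-1+2000\,\delta\big).\tag{6}$$

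*Proof.* Start from $B_X$, with $P=P_X$. If $M<m$, apply Lemma 2. If $M'<q$, then apply its transpose. By Theorem 1, the resulting model $B''$ satisfies

$$D(P_X\|P_{B''})\le(1+1/s)^2(\kappa_m\kappa_q-1+2000\,\delta)\,mqC.$$

This model is one of the $2^S$ equally likely components of $\Pi$, where $S=\min(m,M)\min(q,M')$. Hence $Q\ge2^{-S}P_{B''}$. Finally, (3) gives $S\le4\delta^{-2-2/s}N((1+6s)C)$. ∎

### 3.3 Optimality of the block mixture filter

**Lemma 3.** If $D(P_X\|Q)\le\beta\,mqC$, then

$$\int_0^1\big(R_t(f^t,X)-R^*_t(X)\big)\,dt\le3\sqrt\beta.$$

*Proof.* Give the cells independent uniform times in $[0,1]$, and expand $D(P_X\|Q)$ by the chain rule in the order of these times. If cell $(i,j)$ has time $t$, the earlier labels are a thinning at rate $t$ of all other labels. Let $u$ and $v$ be the conditional probabilities of $Z_{ij}=1$ given these labels, under the oracle's prior and under $\Pi$. The two conditional laws of $Y_{ij}$ are $W_u$ and $W_v$. With all expectations taken under the oracle's prior, Property 2(b) gives

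$$\beta\,mqC\ge\sum_{i,j}\int_0^1\mathbb E\,D(W_u\|W_v)\,dt\ge\frac C2\sum_{i,j}\int_0^1\mathbb E(u-v)^2\,dt.\tag{7}$$

Let $u'$ and $v'$ be the two probabilities after $Y^t_{ij}$ has also been observed. Condition on the other labels. The two joint laws of $(Z_{ij},Y^t_{ij})$ are at total variation distance $|u-v|$, and the two laws of $Y^t_{ij}$ are no further apart. The triangle inequality therefore bounds the conditional mean of $|u'-v'|$ by $2|u-v|$.

Now $v'=f^t(Y^t)_{ij}$, and $u'$ is the oracle's prediction. Since $f^t$ is featureless, (2) gives

$$R_t(f^t,X)-R^*_t(X)=\frac1{mq}\sum_{i,j}\mathbb E(u'-v')^2\le\frac2{mq}\sum_{i,j}\mathbb E|u-v|.$$

By (7) and the Cauchy–Schwarz inequality, the integral over $t$ is at most $2\sqrt{2\beta}$. ∎

**Theorem 3 (Below the threshold).** Suppose that $N((1+\varepsilon)C)=o(mqC)$ for a fixed $\varepsilon\in(0,1)$. Then $s$, $\delta$ and $\eta\to0$ can be chosen so that $F_\eta$ is a best filter and

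$$\sup_X\int_0^1\big(R_t(f^t,X)-R^*_t(X)\big)\,dt\to0.\tag{8}$$

*Proof.* Take $s=\varepsilon/6$, and let $\delta\to0$ so slowly that the first term of (6) tends to zero. Then $\beta\to0$, and (8) follows from Theorem 2 and Lemma 3. The integrand in (8) is nonnegative and $R^*_t$ is nonincreasing in $t$. Jensen's inequality in (4) therefore gives

$$R_1(F_\eta,X)\le\frac1\eta\int_{1-\eta}^1R_t(f^t,X)\,dt\le R^*_{1-\eta}(X)+\frac{3\sqrt\beta}\eta.$$

Choose $\eta=\beta^{1/4}$. ∎

The theorem does not require the risk itself to vanish. It covers matrices with a bounded average number of observed interactions per object, for which consistent estimation is in general impossible. It also implies that knowing how the matrix was generated is of no asymptotic value.

**Corollary 1 (Unknown models).** Under the assumption of Theorem 3, let $X$ be drawn from any law that is invariant under row and column permutations. The mean risk of $f^t$ minus the Bayes risk for that law, integrated over $t\in[0,1]$, tends to zero uniformly over all such laws.

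*Proof.* The Bayes rule for such a law is featureless, so its mean risk is at least $\mathbb E R_t^*(X)$. Average (8) over $X$. ∎

This includes block models with any number of blocks, latent factor models of any dimension, and graphons without any smoothness.

### 3.4 Nonexistence of a best filter

For the converse we construct matrices in which the rows and columns identify themselves. The oracle can then look up each entry in a table that is too large to be learned.

**Definition 4 (Recoverable function).** Fix a sequence of matrices and channels. A function $\tau$ on a set of rows is recoverable if there is a rule with the following properties.

- It receives the label matrix, possibly with some rows and columns deleted and with one remaining row $i$ marked, and returns a guess for $\tau(i)$.
- The guess does not depend on the order of the rows and columns.
- For every fixed $k$, the error probability tends to zero, uniformly over $i$ in the domain of $\tau$ and over all deletions of at most $k$ other rows and $k$ columns.

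Functions on columns are treated in the same way.

The next lemma passes recoverability from columns to rows at any rate below capacity.

**Lemma 4.** Fix $\gamma\in(0,1)$ and suppose that $qC\to\infty$. Let $J$ be a set of at least $\gamma q$ columns, divided into $K'$ classes of equal size $h$. Let $K\ge2$ satisfy $\log K\le(1-\gamma)|J|C$, and suppose that $\log K=o(K')$ whenever $h>1$. Then there are $K$ words in $\{0,1\}^J$, constant on the classes, such that the following holds for every sequence of matrices.

Assume that the function which gives the class of a column, or states that it lies outside $J$, is recoverable on all but $o(q)$ columns. Then, on the rows whose restriction to $J$ is one of the words, the index of that word is recoverable.

*Proof.* Put $\zeta=\gamma/4$. For a bit $x$, let $\tilde x=(1-\zeta)x+\zeta x_*$, so that $\ell_{\tilde x}=(1-\zeta)\ell_x+\zeta$. For $x\in\{0,1\}$ and $z\in\{\tilde0,\tilde1,x_*\}$, define

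$$g(x,z)=\mathbb E_{W_x}\ell_z=1+(x-x_*)(z-x_*)\chi\ \ge\ \zeta.$$

For $u\ge\zeta$ we have $|\log u|\le|u-1|/\zeta$ and $\log u\ge(u-1)-(u-1)^2/\zeta$. Together with Property 2(a), this gives

$$|\log g(x,z)|=O(C),\qquad\mathbb E_{W_x}\log^2\ell_z=O(C),\qquad\mathbb E_{W_x}\log\ell_z\ge-O(C),\tag{9}$$

with constants that depend only on $\gamma$. Concavity of the logarithm and Property 1 also give

$$\mathbb E_{W_x}\log\ell_{\tilde x}\ge(1-\zeta)C.\tag{10}$$

*The words.* For two words put $\Gamma(x,x')=\prod_{j\in J}g(x_j,\tilde x'_j)$. We choose the words so that each word $x$ satisfies

$$\sum_{\text{other words }x'}\Gamma(x,x')\le K\,e^{o(qC)}.\tag{11}$$

Draw one independent Bernoulli$(x_*)$ symbol for each word and class. If $h=1$, then $\mathbb E\,\Gamma(x,x')=1$. In this case draw $2K$ words. For some outcome, the sums in (11) have average at most $2K$, and we keep $K$ words whose sum is at most $4K$.

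If $h>1$, then

$$\log\Gamma(x,x')\le(1-\zeta)\chi h\sum_{k=1}^{K'}(x_k-x_*)(x'_k-x_*),$$

where $k$ runs over the classes. The summands are independent, centered and bounded by one. By Hoeffding's inequality and a union bound, there is an outcome in which all these sums are at most $3\sqrt{K'\log K}=o(K')$. Since $\chi=O(C)$ and $hK'\le q$, this gives (11).

*The rule.* To treat row $i$, delete it and guess the class of every remaining column. For a word $x'$, let $z_j$ be its smoothed symbol $\tilde x'_k$ if column $j$ is guessed to be in class $k$. Let $z_j=x_*$ if column $j$ is deleted or is guessed to lie outside $J$. Return the index of the word with the largest score

$$S(x')=\sum_j\log\ell_{z_j}(Y_{ij}),$$

breaking ties by the index. This rule ignores the order of rows and columns.

The guesses are independent of row $i$. By Markov's inequality, with probability $1-o(1)$ only $o(q)$ columns are deleted or guessed wrongly. Condition on such guesses, and let $x$ be the true word.

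By (9) and (10), $S(x)$ has mean at least $(1-\zeta)|J|C-o(qC)$ and variance $O(qC)$. So $S(x)>(1-2\zeta)|J|C$ with probability $1-o(1)$.

For another word, $\mathbb E\,e^{S(x')}=\prod_jg(X_{ij},z_j)$. This product differs from $\Gamma(x,x')$ in $o(q)$ factors, so by (9) it is at most $\Gamma(x,x')e^{o(qC)}$. By (11) and Markov's inequality, the probability that some other word reaches the score $(1-2\zeta)|J|C$ is at most

$$K\,e^{-(1-2\zeta)|J|C+o(qC)}\le e^{-\gamma|J|C/2+o(qC)}\to0.\qquad∎$$

**Theorem 4 (Above the threshold).** Suppose that $mqC\to\infty$, that $\limsup C<\log2$, and that $N((1-\varepsilon)C)\ge c_0\,mqC$ for fixed $\varepsilon\in(0,1)$ and $c_0>0$. Then there is a constant $c_1>0$ such that, for every sequence of filters $F$, featureless or not, some sequence of matrices $X$ satisfies

$$R^*_{1-\varepsilon/8}(X)\to0\qquad\text{and}\qquad\liminf R_1(F,X)\ge c_1.$$

In particular, no best filter exists.

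*Proof.* After transposing we may assume that $m\ge q$. Put $r=qC$, $c=mC$ and $\theta=\varepsilon/8$, so that $r\le\min(q,c)$. The hypothesis implies

$$c_0\,mqC\le e^{2c}\qquad\text{and}\qquad c_0\,c\le e^{(1-\varepsilon)r}.\tag{12}$$

The first inequality shows that $c\to\infty$, and the second then shows that $r\to\infty$.

*Classes.* To cut a set of $n$ elements with parameter $k$, form as many classes of size $h=\lceil n/k\rceil$ as possible and remove the leftover elements from the set. This removes fewer than $n/k$ elements and gives at most $k$ classes. If $h>1$, it gives more than $k/2-1$ classes.

Take disjoint sets of rows $U_1,U_2,U_3$ and of columns $V_1,V_2$, and cut them as follows.

| Set | Size before cutting | Parameter $k$ |
|---|---|---|
| $U_1$ | $\lfloor\theta m\rfloor$ | $r^{1/4}$ |
| $U_2$ | $\lfloor(1-2\theta)m\rfloor$ | $e^{(1-4\theta)r}$ |
| $U_3$ | $\lfloor\theta m\rfloor$ | $e^{(1-4\theta)r}$ |
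| $V_1$ | $\lfloor(1-2\theta)q\rfloor$ | $r^2$ |
| $V_2$ | $\lfloor\theta q\rfloor$ | $e^{(1-\varepsilon)c}$ |

Number the classes of $U_1$ from $1$ to $K_0=\Theta(r^{1/4})$. Let $\tau(i)$ be the class number for $i\in U_1$, and zero for all other rows. Put $w=\lceil qr^{-3/8}\rceil$, and reserve a further set $V_0$ of $w(K_0+1)=o(q)$ columns. All remaining rows form one more class, and so do all remaining columns.

*Entries.* We use Lemma 4 and its transpose with $\gamma=\theta/2$, for the channel thinned at rate $1-\theta$. This channel has capacity $C'=(1-\theta)C$.

1. On the rows $U_1$, each column outside $V_0$ carries a word. There is one word for each class of $V_1$, one for all of $V_2$, and one for the remaining class. The lemma applies because $\log K=O(\log r)$ is both $o(K_0)$ and $o(c)$.

2. On the columns $V_1$, each row outside $U_1$ carries a word, one for each class. Here $\log K\le(1-4\theta)r+2$, while $|V_1|C'\ge(1-3\theta-o(1))r$. If $h>1$, then $K'>r^2/2-1$. So the lemma applies.

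3. On the rows $U_2$, each column of $V_2$ carries a word, one for each class. Here $\log K\le(1-8\theta)c$, while $|U_2|C'\ge(1-3\theta-o(1))c$. If $h>1$, then $K'>e^{(1-4\theta)r}/2-1$, and (12) gives $c=o(K')$. So the lemma applies again.

4. Group the classes of $V_2$ into pairs, leaving at most one unpaired. For each class of $U_3$ and each pair, choose a bit $\xi$. Fill the two corresponding blocks with $\xi$ and $1-\xi$.

5. Set all other entries outside the columns $V_0$ to zero. Fill $V_0$ so that the sum of each row $i$ is congruent to $w\tau(i)$ modulo $|V_0|$.

The row sums in step 4 do not depend on the bits. We therefore obtain a family of matrices that differ only in the blocks of step 4.

*The oracle succeeds.* Take any sequence from this family, observed through the thinned channel, and let $x_*,\Delta,\chi$ refer to that channel. By Property 2(a), $x_*+\Delta(Y_{ij})/\chi$ has mean $X_{ij}$ and variance at most $e/\chi=O(1/C)$. A row sum can thus be estimated with root mean square error $O(q/\sqrt r)=o(w)$, also after a bounded number of deletions. Rounding to a multiple of $w$ and reducing modulo $|V_0|$ shows that $\tau$ is recoverable.

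Lemma 4 now recovers the words of step 1, then those of step 2, and then those of step 3. Hence the class of every row, and of every column outside $V_0$, is recoverable. Outside $V_0$, the entry $X_{ij}$ is determined by the classes of $i$ and $j$. The filter that guesses the two classes and returns the corresponding entry of $X$ is featureless, and its risk tends to zero.

*Every filter fails.* Choose the bits independently and uniformly, and return to the channel without thinning. A set of at most $n$ elements, cut with parameter $k$, has classes of size at most $2n/\min(n,k)$. Each bit therefore occupies

$$n_0\le\frac{8mq}{N((1-\varepsilon)C)}\le\frac8{c_0C}$$

cells, and the labels of all other cells carry no information about it. Let $P_0$ and $P_1$ be the two possible laws of its $n_0$ labels. The smallest mean squared error for the bit is

$$\sum_y\frac{P_0(y)P_1(y)}{2(P_0(y)+P_1(y))}\ge\frac14\Big(\sum_y\sqrt{P_0(y)P_1(y)}\Big)^2\ge\frac14\big(2e^{-C}-1\big)^{16/(c_0C)},$$

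by the Cauchy–Schwarz inequality and Property 2(d). The last expression has a positive limit as $C\to0$, and $C$ stays away from $\log2$. It is thus bounded below by a positive constant.

The bits occupy a fraction $\theta^2-o(1)$ of all cells. The risk of $F$, averaged over the family, is therefore at least $c_1-o(1)$ for some $c_1>0$ that does not depend on $F$. Let $X$ be the member of the family with the largest risk. ∎

### 3.5 Explicit thresholds

**Corollary 2 (Comparable numbers of rows and columns).** Suppose that $m=\Theta(q)$, $mqC\to\infty$ and $\limsup C<\log2$. A best filter exists if $(m+q)C\le(1-\varepsilon)\log m$. None exists if $(m+q)C\ge(1+\varepsilon)\log m$.

*Proof.* Put $u=(m+q)C$, so that $mqC=\Theta(mu)$. In the first case $N((1+\varepsilon)C)\le e^{(1+\varepsilon)u}$. This is $O(1)$ when $u\le1$ and at most $m^{1-\varepsilon^2}$ otherwise, so Theorem 3 applies.

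In the second case put $\lambda=(1-\varepsilon/4)C$, so that $(m+q)\lambda\ge(1+\varepsilon/2)\log m$. If $N(\lambda)=mq$, then $N(\lambda)\ge mqC$. Otherwise $e^{q\lambda}<m$ or $e^{m\lambda}<q$, and hence $mqC=O(m\log m)$. Then $N(\lambda)$ is one of $e^{(m+q)\lambda}$, $me^{m\lambda}$ and $qe^{q\lambda}$, each of which is $m^{1+\Omega(1)}$. In either case Theorem 4 applies. ∎

For $n\times n$ matrices, the three examples of Subsection 1.1 give the following thresholds.

| Noise | Threshold |
|---|---|
| False negatives, detection probability $p$ | $np=\frac e2\log n$ |
| Missing labels, sampling probability $p$ | $np=\frac12\log_2n$ |
| Labels flipped with probability $(1-b)/2$ | $nb^2=\log n$ |

**Corollary 3 (Fixed noise).** Fix a channel with $0<C<\log2$, and let $q\le m$. A best filter exists if $q\le(1-\varepsilon)(\log m)/C$. None exists if $q\ge(1+\varepsilon)(\log m)/C$.

*Proof.* In the first case $N((1+\varepsilon)C)\le m^{1-\varepsilon^2}q$. In the second case $N((1-\varepsilon/4)C)=mq$. ∎

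In the language of multi-task learning, $m$ instances support a best method for up to $(\log m)/C$ tasks.

## 4 Related work

### 4.1 Results that apply to vectors and sequences

The closest earlier work is the compound decision theory of Robbins (1951). For a binary vector observed through a fixed channel, Hannan and Robbins (1955) showed that one rule asymptotically matches the best permutation equivariant rule on every vector. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) bound the gap between this oracle and the best coordinatewise rule in more general models. These results involve a single permutation. Theorems 3 and 4 answer the corresponding question for two crossed permutations, where the answer depends on the noise.

Weissman et al. (2005) construct a denoiser for a known channel that competes with all sliding window rules on every sequence. They restrict the competitors to a window, whereas we restrict them only by symmetry. Romanov et al. (2022) found that capacity marks a transition in the sample complexity of learning the centers of a Gaussian mixture.

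### 4.2 Results that apply to matrices and networks

Guarantees for featureless matrix estimation usually assume a structural class, such as low rank matrices, block models or latent variable models (Chatterjee, 2015; Gao et al., 2016; Borgs et al., 2017). Abbe and Sandon (2015) recover communities without knowing the parameters, in block models with a fixed number of blocks. Wu et al. (2025) develop empirical Bayes methods for exchangeable arrays. To our knowledge, no earlier result compares one estimator with all featureless estimators on all matrices, or locates the threshold for doing so.

Averaging over block models to detect missing and spurious interactions was proposed by Guimerà and Sales-Pardo (2009). The filter (4) is a method of this kind, with a prior chosen for the proof. Ghasemian et al. (2020) compared many link predictors empirically and found none that was best on all networks.

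### 4.3 Tools from information theory

Soft covering is due to Wyner (1975) and Han and Verdú (1993), and versions for Rényi divergences are studied by Yu and Tan (2019). The passage from a mixture code to a prediction rule is standard in universal prediction (Merhav and Feder, 1998). The integration over an erasure rate in Lemma 3 follows the area theorem of coding theory (Ashikhmin et al., 2004). Lemma 4 adapts Shannon's random coding argument. Writing an index into each item is a familiar way to undo a single shuffle (Shomorony and Heckel, 2021). In Theorem 4 the positions of the index symbols are shuffled as well, which is why several stages are needed.

## 5 Conclusions

We have determined when the comparison of featureless methods for Setting A has a single winner. When the noise is heavy, one mixture of block models is asymptotically as good as every such method on every matrix. When the labels are more informative, every method is beaten by a constant margin on some matrix, so that assumptions on the structure or side features become necessary. The boundary depends on the noise only through its capacity.

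The result is asymptotic and assumes a known channel. The block mixture filter, as defined, takes exponential time. An efficient version should not be expected in general, since attaining the Bayes risk in sparse block models is conjectured to be hard (Decelle et al., 2011). Finally, we have not determined when the vanishing fraction $\eta$ in Definition 2 can be taken to be exactly zero.

## Appendix: Channel and entropy properties

The first property combines the optimality condition for (1) with a bound of Majani and Rumsey (1991); see also Shulman and Feder (2004).

**Property 1.** We have $D(W_0\|W_{x_*})=D(W_1\|W_{x_*})=C$ and $1/e\le x_*\le1-1/e$.

It yields estimates that are uniform over all channels with binary input.

**Property 2.** For $x,z\in[0,1]$ and $s\in(0,1]$:

(a) $0\le\ell_x\le e$, $\ \mathbb E_{W_x}\Delta=(x-x_*)\chi$, $\ \mathbb E_*(\ell_x-1)^2\le6C$, and $4C\le\chi\le24C$;

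(b) $D(W_x\|W_z)\ge C(x-z)^2/2$;

(c) $\mathbb E_*\ell_x^{1+s}\le e^{s(1+6s)C}$;

(d) $\sum_y\sqrt{W_0(y)W_1(y)}\ge2e^{-C}-1$.

*Proof.* (a) Property 1 gives $W_{x_*}\ge\max(W_0,W_1)/e$, so $\ell_x\le e$. The identity follows from $\mathbb E_{W_x}\Delta=\mathbb E_*[\ell_x\Delta]$ and $\mathbb E_*\Delta=0$.

On $[0,e]$, the function $\psi(u)=u\log u-u+1$ satisfies $(u-1)^2/(2e)\le\psi(u)\le(u-1)^2$. By convexity, $\mathbb E_*\psi(\ell_x)=D(W_x\|W_{x_*})\le C$, with equality for $x\in\{0,1\}$. Hence $(x-x_*)^2\chi=\mathbb E_*(\ell_x-1)^2$ is at most $6C$ for all $x$, and at least $C$ for $x\in\{0,1\}$. One endpoint has $|x-x_*|\ge1/2$ and the other has $|x-x_*|\le1/2$. This gives the two bounds on $\chi$.

(b) On $(0,e]$ we have $\psi''\ge1/e$. Therefore $D(W_x\|W_z)\ge\mathbb E_*(\ell_x-\ell_z)^2/(2e)=(x-z)^2\chi/(2e)$, and (a) applies.

(c) We use $e^v\le1+v+v^2$ for $v\le1$, and $u\log^2u\le(u-1)^2$ for $u>0$. Together they give $u^{1+s}\le u+su\log u+s^2(u-1)^2$ on $[0,e]$. Thus $\mathbb E_*\ell_x^{1+s}\le1+sC+6s^2C$.

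(d) The mutual information of a uniform input is at least $\log\big(2/(1+\sum_y\sqrt{W_0(y)W_1(y)})\big)$ (Arıkan, 2009, Proposition 1), and it is at most $C$. ∎

**Property 3 (Gibbs variational inequality).** For distributions $P,P'$ and a function $g$ on a finite set, $\mathbb E_Pg\le D(P\|P')+\log\mathbb E_{P'}e^g$.

**Property 4 (Bristiel and Caputo, 2024).** Let $n\ge2$. Let $\pi$ be a random permutation of $\{1,\dots,n\}$ with law $\rho$, and let $\rho_i$ be the law of $\pi(i)$. Then

$$\sum_{i=1}^nD\big(\rho_i\,\|\,\mathrm{Unif}\{1,\dots,n\}\big)\le\frac{n\log n}{\log n!}\;D\big(\rho\,\|\,\mathrm{Unif}(S_n)\big).$$

**Property 5.** Let $s\in(0,1]$.

(a) For $u\ge0$, $\ u^{1+s}\le1+(1+s)(u-1)+\min\{|u-1|^{1+s},(u-1)^2\}$.

(b) Independent centered random variables satisfy $\mathbb E|\sum_h\xi_h|^{1+s}\le2\sum_h\mathbb E|\xi_h|^{1+s}$.

*Proof.* The first bound in (a) follows by integrating $|u^s-1|\le|u-1|^s$. The second follows from $u^{1+s}\le(1-s)u+su^2$. Part (b) is the inequality of von Bahr and Esseen (1965). ∎
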